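# A Trichotomy for the Extreme Dual Solutions of the Cutting Stock Problem

Claude

*Autonomous unpublished manuscript*

In this paper, we study dual cuts for the cutting stock problem that remove a region of the dual space around a known solution. Such a cut is safe for all demands only if every extreme dual solution in the region is recorded. We count these solutions when all item sizes $1,\dots,C$ are present and the roll size $C$ grows. For every maximal dual-feasible function, the number of extreme solutions in a small fixed $L^1$ neighborhood is eventually zero, or polynomial in $C$, or at least $2^{C-o(C)}$. The base 2 cannot be increased, and the polynomial case consists of an explicit class of staircase functions. For cuts that must be safe for all positive demands, it follows that recording $(2-\eta)^C$ solutions, with $\eta>0$ fixed, shrinks the dual space no more than recording polynomially many, up to any fixed precision.

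*Key words:* cutting stock; dual cuts; dual-feasible functions; master knapsack polytope

---

## 1. Introduction

In the cutting stock problem (CSP), items with given sizes and demands have to be obtained from as few rolls of size $C$ as possible. The linear relaxation of Gilmore and Gomory (1961) is solved by column generation, which often converges slowly. One remedy is to shrink the dual space. Carvalho (2005) did so with inequalities that express monotonicity and superadditivity, and Ben Amor et al. (2006) studied such *dual cuts* in general.

Clautiaux et al. (2011) went further. They record the value of a known dual solution, and then cut it off together with some of its convex combinations with other solutions. They work this out for two solutions, $\pi^0$ and $\pi^1$, and suggest treating other known dual-feasible functions in the same way. This raises two questions. Which parts of the dual space can be removed, and how many solutions must be recorded in exchange?

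Both questions concern the location of the *extreme* dual solutions, which are the nontrivial facets of the master knapsack polytope (Aráoz et al., 2003). Rietz et al. (2012) and Köppe and Wang (2017) studied the extremality of particular dual-feasible functions. The closest results on location are density theorems in two neighboring models. Basu et al. (2018) approximated continuous minimal cut-generating functions by extreme ones, and Köppe and Wang (2018) proved an analogue for dual-feasible functions on the real line. These theorems produce a nearby extreme function. For dual cuts, we need to know how many extreme solutions are nearby.

We measure distances in the $L^1$ norm, take all item sizes to be present, and let $C$ grow. We prove that a maximal dual-feasible function, with no regularity assumption, behaves in one of three ways. A small neighborhood of it contains no extreme solution, or $\Theta(C^k)$ of them for an integer $k$, or at least $2^{C-o(C)}$ of them (Theorem 1). We identify the functions of the second kind, and we show that the base 2 is optimal.

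This determines, up to any fixed precision, what cuts that are safe for all positive demands can achieve with at most $(2-\eta)^C$ recorded solutions (Theorem 2). It also separates the two examples of Clautiaux et al. (2011). Removing a fixed neighborhood of $\pi^0$ costs $\Theta(C)$ recorded solutions, whereas removing any fixed neighborhood of $\pi^1$ costs at least $2^{C-o(C)}$.

The proof relies on the *clearance* of a staircase function, which measures how far its jumps can move before it becomes infeasible. Positive clearance allows only polynomially many extreme neighbors. An extreme staircase of zero clearance has exponentially many. Finally, an extreme staircase with $m\ge3$ jumps can be brought to zero clearance by moving its jumps by at most $1/(m-2)$, and this rules out intermediate growth.

Section 2 gives the definitions. Sections 3 and 4 treat neighborhoods with few and with many extreme solutions. Section 5 proves the trichotomy, and Section 6 applies it to dual cuts.

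## 2. Definitions and previous results

### 2.1. Maximal and extreme dual solutions

For a demand vector $b$, the dual of the Gilmore–Gomory relaxation maximizes $\sum_i b_i\pi_i$ over the vectors $\pi\ge0$ that give every cutting pattern a value of at most 1. Every dual solution is dominated by a maximal one. The maximal solutions are the nonnegative, superadditive and symmetric ones (Carlier and Néron, 2007; Clautiaux et al., 2011, Proposition 1). They form the polytope $\mathcal P_C$ defined by

$$\pi_0=0,\qquad \pi_1\ge0,\qquad \pi_i+\pi_{C-i}=1\quad(0\le i\le C),\tag{1}$$

$$\pi_i+\pi_j+\pi_l\le1\qquad(i,j,l\ge1,\ i+j+l=C).\tag{2}$$

An *extreme solution* is a vertex of $\mathcal P_C$. A triple is *tight* if (2) holds with equality, that is, if $\pi_i+\pi_j=\pi_{i+j}$. *Step* $p$ of $\pi$ is the rise from $\pi_{p-1}$ to $\pi_p$.

**Lemma 1.** *Every extreme solution is the only optimal dual solution for some positive integer demand vector.*

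*Proof.* Some integer objective is maximized on $\mathcal P_C$ at this vertex only. The sum $\sum_i\pi_i$ is constant on $\mathcal P_C$, so we can add a multiple of it to make the objective positive. With positive demands, every optimal dual solution is maximal. □

### 2.2. Dual-feasible functions

A *maximal dual-feasible function* (MDFF) is a superadditive function $f:[0,1]\to[0,1]$ with $f(x)+f(1-x)=1$. It is nondecreasing. Let $\mathcal M\subset L^1[0,1]$ be the set of MDFFs, identified when they agree almost everywhere. This set is convex, and it is compact by Helly's selection theorem. Convergence in $\mathcal M$ implies convergence at the continuity points of the limit, and uniform convergence if the limit is continuous.

We identify $\pi\in\mathcal P_C$ with the linear interpolation of the points $(i/C,\pi_i)$. This function is an MDFF, because a real triple of sum $C$ is a convex combination of integer triples of sum $C$ obtained by rounding its entries. We write

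$$N_C(f,\varepsilon)=\#\{\text{extreme solutions }\pi\in\mathcal P_C:\ \|\pi-f\|_1<\varepsilon\}.$$

**Definition 1.** *A function $f\in\mathcal M$ is* void *if, for some $\varepsilon>0$, $N_C(f,\varepsilon)=0$ for all large $C$. It is* crowded *if, for every $\varepsilon>0$,*

$$\liminf_{C\to\infty}\ \frac1C\log_2N_C(f,\varepsilon)\ge1.$$

The void functions form an open subset of $\mathcal M$. The crowded functions form a closed subset, denoted by $\mathcal K$.

**Lemma 2.** *Let $g$ be an extreme point of $\mathcal M$ and $\varepsilon>0$. There is $\delta>0$ with the following property. For every $C$ and every $\pi\in\mathcal P_C$ with $\|\pi-g\|_1<\delta$, some extreme solution $h$ with $\|h-g\|_1<\varepsilon$ satisfies with equality all the constraints that are equalities for $\pi$.*

*Proof.* Milman's theorem states that the extreme points of the closed convex hull of a compact subset of a Banach space belong to that subset (Rudin, 1991, Chapter 3). Hence $g$ lies at a distance $\delta>0$ from the closed convex hull of $\{f\in\mathcal M:\|f-g\|_1\ge\varepsilon\}$. Write $\pi$ as a convex combination of vertices with positive weights. One of these vertices is at distance less than $\varepsilon$ from $g$, and all of them inherit the equalities of $\pi$. □

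### 2.3. Staircases

A *staircase* $g$ has jumps at $0<x_1<\dots<x_m<1$ and levels $0=v_0<\dots<v_m=1$, with $x_k+x_{m+1-k}=1$ and $v_k+v_{m-k}=1$. Put $x_0=0$ and $x_{m+1}=1$. The function equals $v_k$ on the *flat* $(x_k,x_{k+1})$.

For a triple of indices $T=(i,j,l)\in\{0,\dots,m\}^3$, write $x(T)=x_i+x_j+x_l$, and similarly $v(T)$. We call $T$ *heavy* if $v(T)>1$. By symmetry, a heavy triple that contains the index 0 has $x(T)\ge1$.

**Definition 2.** *The* clearance *of $g$ is*

$$\gamma(g)=\min\{x(T)-1:\ T\text{ is heavy and has positive indices}\}.$$

*The staircase is* rigid *if $\gamma(g)\ge0$ and $v$ is the only solution $w$ of*

$$w_0=0,\qquad w_k+w_{m-k}=1,\qquad w(T)=1\ \text{ whenever }v(T)=1\text{ and }x(T)<1.\tag{3}$$

*It is* isolated *if $\gamma(g)>0$ and $v$ is the only solution of (3) when $x(T)<1$ is replaced by $x(T)\le1$.*

Both properties can be checked by Gaussian elimination on $O(m^3)$ equations.

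For $0<\zeta<1$, let $g_\zeta$ be the continuous function obtained by replacing jump $k$ with a *ramp* of slope $1/\zeta$. This ramp takes each value $w\in[v_{k-1},v_k]$ at the point $(1-\zeta)x_k+\zeta w$. We have $\|g_\zeta-g\|_1\le\zeta$.

**Lemma 3.**

1. *A staircase $g$ belongs to $\mathcal M$ if and only if $\gamma(g)\ge0$. In that case $g_\zeta$ is an MDFF.*
2. *A rigid staircase is an extreme point of $\mathcal M$.*
3. *Associate with a solution whose nonzero steps are $z_1<\dots<z_m$ the staircase with the same levels and $x_k=z_k/(C+1)$. The two are at distance at most $1/C$. The extreme solutions correspond exactly to the rigid staircases whose jumps lie at multiples of $1/(C+1)$.*
4. *A rigid staircase of positive clearance remains so when its jumps are moved slightly and symmetrically, or when a jump at $1/2$ is split into two nearby equal halves. The clearance varies continuously under these changes.*

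*Proof.* 1. If a heavy triple has $x(T)<1$, points just to the right of its jumps violate superadditivity. Conversely, let $\gamma(g)\ge0$, and take three points at which the values of $g_\zeta$ add up to $\omega>1$. Rounding these values up to levels gives a heavy triple $T$. The sum of the three points is at least $(1-\zeta)x(T)+\zeta\omega>1$. Since $g_\zeta$ is symmetric, it is an MDFF. Letting $\zeta\to0$ gives $g\in\mathcal M$.

2. Let $g$ be the midpoint of two MDFFs. By monotonicity, both are constant on the flats of $g$. Their levels $w$ satisfy $w_0=0$, symmetry, and $w(T)\le1$ whenever $x(T)<1$. Their average is $v$, so both solve (3).

3. The distance bound holds because $z/(C+1)\in[(z-1)/C,z/C]$. The solutions with no nonzero step outside $z_1,\dots,z_m$ form a face of $\mathcal P_C$. In terms of the levels $w$, this face is described by $w_0=0$, symmetry, monotonicity, and $w(T)\le1$ whenever $z(T)\le C$, that is, whenever $x(T)<1$. A strictly increasing $v$ is a vertex of it exactly when the staircase is rigid.

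4. The conditions $\gamma>0$ and $x(T)<1$ are open. A new level $1/2$ is determined by symmetry. A heavy triple that uses it stays heavy when it is replaced by the next level, whose jump is arbitrarily close. □

We also use *dilations* about $1/2$. The dilation of factor $\theta>0$ keeps the levels and moves $x_k$ to $\frac12+\theta(x_k-\frac12)$. For triples with positive indices, its effect is

$$x(T)\ \mapsto\ \tfrac32-\theta\left(\tfrac32-x(T)\right),\qquad \gamma\ \mapsto\ \tfrac12-\theta\left(\tfrac12-\gamma\right).\tag{4}$$

The equations of (3) whose triple contains the index 0 follow from symmetry. Hence no equation of (3) is lost when $\theta\ge1$.

## 3. Neighborhoods with few extreme solutions

### 3.1. A general result

As in Lemma 1 of Clautiaux et al. (2011), we compare an extreme solution with another vector that preserves its equalities. Here this vector has to be adapted to the solution.

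A *displacement* of a staircase $g$ is a symmetric vector whose nonzero steps are the jumps of $g$ in new positions, except that a jump at $1/2$ may be split into two equal halves. If $g$ has $m$ jumps, it has at most $C^{\lceil m/2\rceil}$ displacements.

A *limit triple* of $f\in\mathcal M$ consists of three pairs $(y_a,w_a)$ with

$$y_a>0,\qquad f(y_a-)\le w_a\le f(y_a+),\qquad \sum_ay_a=\sum_aw_a=1.$$

**Lemma 4.** *Let $f\in\mathcal M$ be discontinuous at every jump $x_k$ of a staircase $g$ with levels $v_k$. Let $J_k$ be the closed middle third of $[f(x_k-),f(x_k+)]$, and let $k(w)$ be the number of intervals $J_k$ below $w$. Suppose that in every limit triple of $f$, no $w_a$ lies in any $J_k$, and $\sum_av_{k(w_a)}=1$.*

*If a sequence of extreme solutions with $C\to\infty$ converges to $f$, then its terms are eventually displacements of $g$, and $f=g$.*

*Proof.* Choose $0<\delta<\min\{x_1,1/3\}$ such that $2/\lfloor1/(3\delta)\rfloor<\min_k|J_k|$. Let $\pi$ be a late term of the sequence. Call step $p$ *covered* if some tight triple $(i,j,l)$ has $i\le\delta C$ and $j<p\le j+i$. Exchanging $j$ and $l$ shows that step $C+1-p$ is then covered too.

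The steps $p$ for which $[\pi_{p-1},\pi_p]$ meets $J_k$ have total size at least $|J_k|$, and they satisfy $p/C\to x_k$. Suppose that all of them are covered. A minimal family of covering intervals $(j,j+i]$ lies in a window of length $3\delta C$, and it splits into two families of disjoint intervals. The rise of $\pi$ on such an interval is $\pi_i$. By superadditivity, the total rise on each family is at most $\pi_{\lfloor3\delta C\rfloor}\le1/\lfloor1/(3\delta)\rfloor$. This contradicts the choice of $\delta$. Hence one of these steps, $p_k$, is uncovered.

Take $p_{m+1-k}=C+1-p_k$ when $x_k\ne1/2$. Let $h$ be the displacement of $g$ that puts jump $k$ at $p_k$, a jump at $1/2$ being shared equally between $p_k$ and $C+1-p_k$. Then $h$ satisfies (1), with $h_1=0$. We show that it preserves every tight triple $(i,j,l)$ of $\pi$.

If $i\le\delta C$, then $h_i=0$ and $h_{i+j}=h_j$, as required. Suppose that for infinitely many terms some tight triple with all entries above $\delta C$ is not preserved. A subsequence of these triples converges to a limit triple of $f$. Since no $w_a$ lies in any $J_k$, the three values of $h$ are eventually the $v_{k(w_a)}$. Their sum is 1, a contradiction.

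A vertex is the only solution of its equalities, so $\pi=h$. Finally, $h\to g$ because $p_k/C\to x_k$. □

### 3.2. Staircases of positive clearance

**Proposition 1.** *Let $g$ be a staircase with $m$ jumps and $\gamma(g)>0$. For small $\varepsilon$ and large $C$, every extreme solution within distance $\varepsilon$ of $g$ is a displacement of $g$. If $g$ is isolated, then $N_C(g,\varepsilon)=\Theta(C^{\lceil m/2\rceil})$ for every small $\varepsilon>0$.*

*Proof.* Take a limit triple of $g$, and round each $w_a$ up to a level. This gives a triple of indices $T$ with $x(T)\le1$, and with $x(T)<1$ if $T$ contains 0. Hence $T$ is not heavy, so the $w_a$ are themselves levels. Lemma 4 applies with $f=g$, and the first claim follows.

Let $g$ be isolated. By (4), a dilation of factor slightly above 1 makes it rigid and keeps its clearance positive. Split the jump at $1/2$ if there is one. By Lemma 3, the $\lceil m/2\rceil$ jumps below $1/2$ can then be placed independently at multiples of $1/(C+1)$ in small fixed intervals. Each choice gives a different extreme solution. □

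### 3.3. Solutions combined with $\pi^0$

The solution $\pi^0$ of Clautiaux et al. (2011) is the staircase with a single jump, at $1/2$.

**Proposition 2.** *If $\varphi$ is a continuous MDFF and $0<t<1$, then $f=(1-t)\varphi+t\pi^0$ is void. Consequently, the void functions are dense in $\mathcal M$.*

*Proof.* In a limit triple of $f$, write $w_a=(1-t)\varphi(y_a)+t\omega_a$. Here $\omega_a\in[0,1]$, and $\omega_a=0$ if $y_a<1/2$. At most one $y_a$ is at least $1/2$, and $\sum_a\varphi(y_a)\le1$. Hence one $\omega_a$ equals 1 and the others equal 0. Lemma 4 applies with $g=\pi^0$. Since $f\ne\pi^0$, no sequence of extreme solutions with $C\to\infty$ converges to $f$.

Continuous MDFFs are dense in $\mathcal M$, as one sees by sampling at the points $i/C$ and interpolating. This gives the second claim. □

## 4. Neighborhoods with many extreme solutions

**Proposition 3.** *A rigid staircase $g$ with $\gamma(g)=0$ and no jump at $1/2$ is crowded.*

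The proof occupies this section. We build many maximal solutions near $g$, each carrying its own pattern of tight triples on the flats. Lemma 2 turns each of them into an extreme solution near $g$. The difficulty is that this extreme solution could be constant on the flats and so lose the pattern. We prevent this by linking the pattern to three jumps whose positions add up to 1.

### 4.1. Parameters

Let $(k_1,k_2,k_3)$ be a heavy triple with positive indices and $\sum_ax_{k_a}=1$. Put $e=\sum_av_{k_a}-1>0$. Lowering one index by one gives a triple that cannot be heavy. Hence each of the three jumps has size at least $e$. The jumps may coincide, but none is the mirror image of itself or of another one.

Fix the following quantities, in this order:

- $\rho>0$, smaller than a third of the length of every flat;
- $\varepsilon\in(0,\rho e/6)$, and the corresponding $\delta$ of Lemma 2;
- $\zeta\in(0,\min\{\delta/3,\rho/4\})$, and an integer $n\ge3$.

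Then set

$$L=18n,\qquad H=20n^2L^2,\qquad M=H/\zeta^2,\qquad D=18M.$$

All these quantities stay fixed as $C$ grows.

Let $F(j)=M\zeta C\,g_\zeta(j/C)$. This function is superadditive and symmetric, and it has slope $M$ on its ramps. Up to scaling, our solutions have the form

$$\pi_j=F(j)+Hj-d(j),\tag{5}$$

where $0\le d\le D$, $d(0)=0$ and $d(j)+d(C-j)=D$. As $C$ grows, $\pi/\pi_C$ tends to $(g_\zeta(x)+\zeta x)/(1+\zeta)$, uniformly in $d$. It is therefore at distance less than $\delta$ from $g$ for large $C$.

Ramp $k_a$ ends at the real position $C((1-\zeta)x_{k_a}+\zeta v_{k_a})$. Let $\tau_a$ be the integer part of this position, and let $R=\tau_1+\tau_2+\tau_3-C=\zeta eC+O(1)$. For nonnegative integers with $r_1+r_2+r_3=R$, the distances from the points $\tau_a-r_a$ to the ends of their ramps add up to $\zeta eC$. All three points therefore lie on their ramps, and

$$\sum_aF(\tau_a-r_a)=F(C).\tag{6}$$

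### 4.2. The values of the small items

Let $c(i)=H-(i-1)(2L-i)$. This quadratic has leading coefficient 1 and satisfies $c(1)=H$ and $c(i+1)-c(i)=-2(L-i)$. On $[1,L]$ it decreases and stays above $H-L^2\ge0.9H$.

We introduce *pieces*, written as pairs (length, cost).

- The *short* pieces are $P_i=(i,c(i))$ for $1\le i\le L$.
- Number the integer pairs $(u,\sigma)$ with $-2L\le u\le H$ and $\sigma\in\{0,1\}$ by $r=1,2,\dots$. With $Y=10L$, the pair $(u_r,\sigma_r)$ gives the three pieces
$$A_r=(10^rY,\ 3H),\quad B_r=(10^rY+1,\ 3H+u_r),\quad E_r=(10^rY+Y,\ 3H+u_r+\sigma_r).$$
- The last piece is $(X,2H)$. Here $X$ is a multiple of 3, so large that every multiset of the previous pieces of total length at least $X/3$ costs at least $D$.

Let $\kappa(i)$ be the least cost of a multiset of pieces of total length $i$. The function $\kappa$ is subadditive and tends to infinity. The definitions give

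$$\kappa(i)=c(i)\ \ (1\le i\le L),\qquad \kappa(i)\ge1.8H\ \ (i>L),\tag{7}$$

$$\kappa(i)\ge D\ \ (X/3\le i<X),\qquad \kappa(i)\ge2H=\kappa(X)\ \ (i\ge X/3).\tag{8}$$

The pieces $A_r,B_r,E_r$ serve only to obtain the next lemma.

**Lemma 5.** *Suppose that $h_0=h_1=0$, and that $h_i+h_j=h_{i+j}$ whenever $\kappa(i)+\kappa(j)=\kappa(i+j)<9H$. Then, for some $\lambda$,*

$$h_i=\lambda\,(Hi-c(i))\qquad(1\le i\le L).$$

*Proof.* In each of the following identities, the two sides have the same length and the same cost, and this cost is below $9H$.

| Identity | Condition |
|---|---|
| $A_r+B_{r'}=B_r+A_{r'}$ | $u_r=u_{r'}$ |
| $B_r+E_{r'}=E_r+B_{r'}$ | $\sigma_r=\sigma_{r'}$ |
| $A_r+E_{r'}=E_r+A_{r'}$ | $u_r+\sigma_r=u_{r'}+\sigma_{r'}$ |
| $A_r+P_1=B_r$ | $u_r=H$ |
| $A_r+P_{i+1}=B_r+P_i$ | $u_r=c(i+1)-c(i)$, $1\le i<L$ |

We first check that these multisets have least cost. A cheaper one has at most nine pieces and does not use $X$. Divide its length by $Y$. The decimal digits of the quotient give the number of pieces of each index $r$ and the number of pieces of type $E$. The remainder is the number of pieces of type $B$ plus the total length of the short pieces.

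In the first four lines, the only other possibility is therefore to replace a piece $B_r$ by $A_r+P_1$. This is not cheaper, since $u_r\le H$. In the last line, any other possibility uses at least two short pieces and costs more than $4H$.

Every part of a cheapest multiset is cheapest. Hence the sum of $h$ over the lengths of the pieces is the same on both sides of each identity. Write $h(A_r)$ for the value of $h$ at the length of $A_r$, and likewise for the other pieces. The first three lines show that we can write

$$h(B_r)-h(A_r)=\phi(u_r),\quad h(E_r)-h(B_r)=\psi(\sigma_r),\quad h(E_r)-h(A_r)=\chi(u_r+\sigma_r).$$

Thus $\phi(u+1)+\psi(0)=\chi(u+1)=\phi(u)+\psi(1)$, so $\phi$ is affine. The fourth line gives $\phi(H)=0$, hence $\phi(u)=\lambda(H-u)$. The fifth gives $h_{i+1}-h_i=\lambda(H-c(i+1)+c(i))$, and the result follows by summation. □

### 4.3. Prescribing the tight triples

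For $j\le j'$, put

$$\Delta(j,j')=\kappa(j'-j)+F(j')-F(j).$$

This quantity is nonnegative, satisfies the triangle inequality, and equals $\Delta(C-j',C-j)$. We prescribe $d$ at some positions, in such a way that

$$d(j')-d(j)\le\Delta(j,j')\qquad(j<j').\tag{9}$$

We set $d(0)=0$. With every prescribed value $d(j)$, we also prescribe the mirror value $d(C-j)=D-d(j)$.

*Ladders.* A ladder of span $\ell$ starting at $s$ has *sources* $s'=s,\ s+2\ell/3,\ s+4\ell/3,\dots$, and a *sink* $s'+\ell$ for each source. We set $d(s')=D/3$ and $d(s'+\ell)=D/3+\Delta(s',s'+\ell)$. Consecutive intervals $[s',s'+\ell]$ overlap.

Place one ladder of span $L$, of fixed total length at least $X$, where $F$ is constant. It satisfies (9), because $\kappa(i)\ge c(L)$ for all $i\ge1$.

*Ramps.* For each of the three jumps, set $d=D/3$ on $[\tau_a-R,\tau_a]$. Start a ladder of span $X$ at $s=\tau_a-1$, and stop it as soon as it passes $\tau_a+\rho C$.

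Inside such a group, (9) needs checking only when $j'$ is a sink and $j$ is not. If $j'$ is not the first sink, then $d(j')-d(j)=2H$ and $j'-j\ge X/3$, so (8) applies. Let $j'=s+X$. If $j\le s$, then $\Delta(j,j')\ge\Delta(s,j')$ by (8). Otherwise $j'-j$ equals $X-1$ or $X/3$, and $\Delta(j,j')\ge D$. Note also that $\Delta(s,s+X)\le2H+2M\le D/3$.

*Blocks.* A block consists of $n+2$ consecutive cells of $2n$ positions each, placed where $F$ is constant. In cells 1 and 2, the first $n$ positions are sources. In the last two cells, the first $n$ positions are sinks. Each of the cells $3,\dots,n$ is split freely into $n$ sources and $n$ sinks. Let $s_1<\dots<s_{n^2}$ be the sources and $t_1<\dots<t_{n^2}$ the sinks.

Choose a monotone lattice path with unit steps from $(1,1)$ to $(n^2,n^2)$ that passes through every point $(an,an)$, $1\le a\le n$. The splits and the path form the *pattern* of the block. There are at least $\binom{2n}{n}^{2n-3}$ patterns.

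Every point $(i,j)$ of the path has $0<t_j-s_i<8n$. The points of the path are the edges of a spanning tree on the sources and sinks. We can therefore define $d$ by

$$d(s_1)=(D-H)/2,\qquad d(t_j)-d(s_i)=c(t_j-s_i)\ \text{ along the path}.$$

The values at consecutive sources differ by at most $L^2$. Hence all sources are within $0.1H$ of $(D-H)/2$, and all sinks are within $0.1H$ of $(D+H)/2$.

The following argument is the one behind the northwest corner rule (Hoffman, 1963). Let $\mu_{ij}=c(t_j-s_i)-d(t_j)+d(s_i)$, where the polynomial $c$ is evaluated at arbitrary integers. By strict convexity, $\mu_{i,j+1}-\mu_{ij}$ is strictly decreasing in $i$. It vanishes in the row where the path moves from column $j$ to column $j+1$. In each row, $\mu$ therefore increases strictly as one moves away from the path. Thus

$$\mu_{ij}=0\ \text{ on the path},\qquad \mu_{ij}>0\ \text{ elsewhere}.\tag{10}$$

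This proves (9) from a source to a sink at distance at most $L$. For the other pairs at distance at most $L$, we have $d(j')-d(j)\le0.2H$. At larger distances, we have $d(j')-d(j)\le1.2H$, even between different blocks or mirror images of blocks. In both cases (7) gives (9).

*Layout.* Choose a constant $G$ such that $\kappa(i)\ge D$ for $i\ge G$. Keep the point 0, the ladder of span $L$, the ramp groups, and their mirror images at distance at least $G$ from one another. This is possible for large $C$, by the choice of $\rho$ and $\zeta$. Fill the remaining constant parts of $F$ below $C/2-G$ with blocks. Leave $L$ unused positions between blocks, and keep the blocks at distance at least $G$ from the other groups. The number of blocks is at least

$$\beta=\frac{(1/2-3\rho-\zeta)\,C-O(1)}{2n(n+11)}.\tag{11}$$

For every choice of patterns, (9) now holds for all prescribed pairs. All prescribed values, except those at 0 and $C$, lie in $[D/3,2D/3]$.

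### 4.4. Completing the solution

**Lemma 6.** *The prescribed values extend to a function $d$ such that (5) satisfies $\pi/\pi_C\in\mathcal P_C$, and $\pi_i=Hi-\kappa(i)$ whenever $\kappa(i)\le D/2$.*

*Proof.* We use the usual extension formulas for Lipschitz functions. With $p$ ranging over the prescribed positions, put

$$U(j)=\min_{p\le j}\{d(p)+\Delta(p,j)\},\qquad V(j)=\max_{p\ge j}\{d(p)-\Delta(j,p)\}.$$

Then $V\le U$, and both agree with $d$ at the prescribed positions. Moreover $V(C-j)=D-U(j)$. Define $d(j)$ as the median of $V(j)$, $D/2$ and $U(j)$. It lies in $[0,D]$ and satisfies $d(j)+d(C-j)=D$. The three functions satisfy (9), and this property is preserved by minima and maxima. So $d$ satisfies (9) everywhere, that is,

$$\pi_{j+i}-\pi_j\ge Hi-\kappa(i).\tag{12}$$

If $\kappa(i)\le D/2$, then $i<G$, $F(i)=0$ and $d(i)=U(i)=\kappa(i)$. This proves the last claim, and in particular $\pi_1=0$.

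Let $i+j+l=C$. If $d\ge D/3$ at all three positions, then $\pi_i+\pi_j+\pi_l\le\pi_C$, because $F$ is superadditive. Otherwise, say $d(i)<D/3$. Then $d(i)=U(i)$, and the minimum is attained at $p=0$. Hence $\pi_i=Hi-\kappa(i)$, and (12) gives $\pi_i+\pi_j\le\pi_{i+j}$. □

By construction, $\pi_s+\pi_{t-s}=\pi_t$ for every source $s$ of a ladder and its sink $t$, and for every source–sink pair on the path of a block. The equalities assumed in Lemma 5 hold for $\pi$. The triples in (6) are tight as well, since $d=D/3$ on them.

### 4.5. Recovering the patterns

*Proof of Proposition 3.* Choose a pattern in each block, and build $\pi$. By Lemmas 2 and 3, there is an extreme solution $h$ with $\|h-g\|_1<\varepsilon$ that inherits the equalities of $\pi/\pi_C$. Lemma 5 gives $h_i=\lambda\pi_i$ for $i\le L$, with $\lambda\ge0$.

*The factor $\lambda$ is positive.* Suppose that $\lambda=0$. Then $h_L=0$, so $h$ is constant along the ladder of span $L$. This ladder has length at least $X$, so $h_X=0$ by superadditivity. The ladders of span $X$ now show that $h$ is constant on each interval $[\tau_a-1,\tau_a+\rho C]$.

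For $1\le r\le R$, compare the tight triples (6) given by $(0,r,R-r)$ and $(1,r-1,R-r)$. Since $h_{\tau_1}=h_{\tau_1-1}$, we obtain $h_{\tau_2-r}=h_{\tau_2-r+1}$. Hence $h_{\tau_2-R}=h_{\tau_2}$, and the triple given by $(0,R,0)$ yields

$$h_{\tau_1}+h_{\tau_2}+h_{\tau_3}=1.$$

For some $a$, we thus have $h_{\tau_a}\le v_{k_a}-e/3$. Then $g-h\ge e/3$ on an interval of length at least $\rho/2$. This contradicts $\varepsilon<\rho e/6$.

*The solution $h$ determines the patterns.* Call two positions $s<t$ of a block an *edge* if $t-s<8n$ and $h_s+h_{t-s}=h_t$. This notion depends only on $h$. Every pair on the path is an edge.

Since $\lambda>0$, we have $h_i+h_{i'}<h_{i+i'}$ for $1\le i,i'<8n$. By superadditivity, no position is then both the right end of an edge and the left end of another. So the edges determine the sources and the sinks in cells $3,\dots,n$.

The path connects all sources and sinks, so $h-\lambda\pi$ is constant on them. By (10), the edges from a source to a sink are exactly the points of the path.

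*Counting.* Different choices of patterns give different extreme solutions. Hence

$$N_C(g,\varepsilon)\ge\binom{2n}{n}^{(2n-3)\beta}.$$

Use (11), let $C\to\infty$, and then let $n\to\infty$. This gives

$$\liminf_{C\to\infty}\frac1C\log_2N_C(g,\varepsilon)\ge1-6\rho-2\zeta\ge1-7\rho.$$

The count is nondecreasing in $\varepsilon$, so this holds for every $\varepsilon>0$. Since $\rho$ is arbitrarily small, $g$ is crowded. □

## 5. The trichotomy

### 5.1. Removing the clearance

**Lemma 7.** *Let $g$ be a rigid staircase with $m$ jumps and clearance $\gamma$.*

1. *If the index $k$ occurs in a triple of (3) with positive indices, then flat $k$ has length greater than $\gamma$.*
2. *Every flat whose level is not $1/2$ has length at least $\gamma$. Hence $\gamma\le1/m$.*
3. *If $\gamma<1/2$, the distance from $g$ to $\mathcal K$ is at most $\gamma/(1-2\gamma)$. For $m\ge3$, it is therefore at most $1/(m-2)$.*

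*Proof.* 1. Let $(k,j,l)$ be the triple. Then $(k+1,j,l)$ is heavy, and the sum of its positions is less than $1+x_{k+1}-x_k$.

2. The triple $(1,1,m)$ is heavy, so the first and last flats have length $x_1\ge\gamma$. Let $0<k<m$ with $k\ne m/2$. One of $k$ and $m-k$ occurs in a triple of (3) with positive indices, since otherwise we could raise $w_k$ and lower $w_{m-k}$. The two flats have the same length, and part 1 applies. There are at least $m$ flats whose level is not $1/2$.

3. A dilation of factor slightly below 1 keeps $g$ rigid and makes its clearance positive. We can then split a jump at $1/2$, by Lemma 3. These operations change $g$ and $\gamma$ arbitrarily little. Since $\mathcal K$ is closed, we may assume that $g$ has no jump at $1/2$.

Apply the dilation of factor $\theta=1/(1-2\gamma)$. By (4), the clearance becomes zero and all the equations of (3) persist. The jumps stay in $(0,1)$: the triple $(1,1,m-1)$ is heavy, so the new positions satisfy $2x_1\ge x_2>x_1$. The new staircase is crowded by Proposition 3. Each jump has moved by at most $(\theta-1)/2=\gamma/(1-2\gamma)$. □

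### 5.2. The main result

**Theorem 1.** *For every MDFF $f$, exactly one of the following holds.*

1. *$f$ is void: for small $\varepsilon>0$ and large $C$, $N_C(f,\varepsilon)=0$.*
2. *$f$ is an isolated staircase. If it has $m$ jumps, then $N_C(f,\varepsilon)=\Theta(C^{\lceil m/2\rceil})$ for every small $\varepsilon>0$.*
3. *$f$ is crowded: $N_C(f,\varepsilon)\ge2^{C-o(C)}$ for every $\varepsilon>0$.*

*Proof.* Proposition 1 gives the count in the second case, so the cases exclude one another. Suppose that $f$ is not void. By Lemma 3, it is the limit of a sequence of rigid staircases. If their clearances tend to zero along a subsequence, then $f\in\mathcal K$ by Lemma 7.

Otherwise the clearances are eventually at least some $\gamma_0>0$, and the numbers of jumps are at most $1/\gamma_0$. Only finitely many systems (3) can then occur. Pass to a subsequence on which the system, and hence the levels, are constant, and on which the positions of the jumps converge.

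By Lemma 7, only a flat of level $1/2$ can shrink to a point. If it does, its index occurs in no triple of (3) with positive indices, and we delete this level from the system. The limit $f$ is thus a staircase of clearance at least $\gamma_0$. Its levels are determined by symmetry and by equations whose triples satisfy $x(T)\le1$ in the limit. Hence $f$ is isolated. □

### 5.3. The base 2 cannot be increased

**Proposition 4.** *Let $f$ be a continuous MDFF such that $f(x)+f(y)+f(z)<1$ for all positive $x,y,z$ of sum 1. For every $\eta>0$, there is $\varepsilon>0$ such that $N_C(f,\varepsilon)\le(2+\eta)^C$ for large $C$. The function*

$$f^*(x)=x-\frac{\sin 2\pi x}{8\pi}$$

*satisfies this hypothesis and is crowded.*

*Proof.* We use a volume argument of the kind used to count facets of 0/1-polytopes (Fleiner et al., 2000). Fix a small $\delta>0$. For small $\varepsilon$, the solutions within distance $\varepsilon$ of $f$ are uniformly close to $f$. Each of their tight triples then has an entry of at most $\delta C$.

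Use symmetry to keep only the $q=\lfloor(C-1)/2\rfloor$ coordinates $\pi_i$ with $0<i<C/2$. The normal vectors of the constraints are integral and have $\ell_1$ norm at most 3. Call a coordinate *special* if it is within $\delta C$ of 0 or of $C/2$. There are $p\le2\delta C+1$ special coordinates, and $r=q-p$ others.

Consider a tight triple $i\le j\le l$. If $i+j<C/2$, its constraint reads $\pi_i+\pi_j-\pi_{i+j}\le0$, and $i$ is special. Otherwise it involves only special coordinates. On the $r$ other coordinates, the positive part and the negative part of each tight normal therefore have $\ell_1$ norm at most 1. So all tight normals lie in a convex body that contains the origin and has volume

$$\frac{6^p}{p!}\sum_{k=0}^r\binom rk\frac1{k!\,(r-k)!}=\frac{6^p}{p!\,r!}\binom{2r}{r}.$$

At each vertex that we count, choose $q$ independent tight outer normals. Together with the origin, they span a simplex of volume at least $1/q!$ in the normal cone of the vertex. These simplices have disjoint interiors. Hence

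$$N_C(f,\varepsilon)\le\binom qp\,6^p\,2^C,$$

which is at most $(2+\eta)^C$ for small $\delta$ and large $C$.

For $x+y+z=1$, the three values of $f^*$ add up to $1-\sin(\pi x)\sin(\pi y)\sin(\pi z)/(2\pi)$. Moreover $f^*$ is symmetric, and its slope lies in $[3/4,5/4]$. So it is an MDFF that satisfies the hypothesis.

We now round $f^*$ as in Fekete and Schepers (2001). Take the staircase with $v_k=k/m$ and $f^*(x_k)=k/(m+1)$. In a heavy triple, the values $f^*(x_k)$ add up to at least 1, so $x(T)\ge1$. For $2\le k\le m$, we also have

$$x_1\le\frac4{3(m+1)}<\frac8{5(m+1)}\le x_{k+1}-x_{k-1}.$$

The triple $(1,k-1,m-k)$ thus belongs to (3), and it gives $w_k=w_{k-1}+w_1$. These staircases are rigid and converge to $f^*$. By Lemma 7, $f^*\in\mathcal K$. □

## 6. Consequences for dual cuts

### 6.1. What recorded solutions can achieve

A *scheme* gives, for each $C$, a retained set $\mathcal R_C$ of dual solutions and a list $\mathcal L_C$ of recorded solutions. It is *exact* if $\mathcal R_C\cup\mathcal L_C$ contains an optimal dual solution for every positive demand vector. The set $\mathcal R_C$ is arbitrary. In particular, it may be a union of polyhedra, as in the three-step methods of Clautiaux et al. (2011).

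**Theorem 2.** *Fix $\varepsilon>0$ and $0<\eta<1$.*

1. *For large $C$, there is an exact scheme with $|\mathcal L_C|=O(C^{1+1/\varepsilon})$ in which every retained solution is within distance $\varepsilon$ of $\mathcal K$.*
2. *In every exact scheme with $|\mathcal L_C|\le(2-\eta)^C$, and for all large $C$, every function of $\mathcal K$ is within distance $\varepsilon$ of a retained solution.*

*Proof.* 1. Record the extreme solutions with fewer than $2+2/\varepsilon$ nonzero steps. Each is specified by at most $1+1/\varepsilon$ positions and by one of finitely many systems (3). By Lemmas 3 and 7, every other extreme solution is within distance $\varepsilon/2+1/C$ of $\mathcal K$. Retain these solutions.

2. Cover the compact set $\mathcal K$ by finitely many balls of radius $\varepsilon/2$ centered in $\mathcal K$. For large $C$, each ball contains more than $(2-\eta)^C$ extreme solutions. One of them is not recorded, and by Lemma 1 it is retained. □

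Thus $\mathcal K$ is the part of the dual space that these schemes must keep. It is nowhere dense, by Proposition 2.

### 6.2. Deriving linear cuts

**Proposition 5.** *Let $g$ be a rigid staircase with $m$ jumps and positive clearance. For large $C$, there is an exact scheme that adds one linear inequality to $\mathcal P_C$, records $O(C^{\lceil m/2\rceil})$ solutions, and removes a ball around $g$ whose radius does not depend on $C$.*

*Proof.* Take $\varepsilon$ from Proposition 1. As in Lemma 2, $g$ lies outside the closed convex hull of the MDFFs at distance at least $\varepsilon$ from it. The Hahn–Banach theorem gives a bounded function $\omega$ and a number $\alpha$ such that $\int\omega f\ge\alpha$ on this hull and $\int\omega g<\alpha$.

The inequality $\int\omega\pi\ge\alpha$ is linear in the $\pi_i$, and it fails on a fixed ball around $g$. Every extreme solution that violates it is a displacement of $g$. Record these solutions. □

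### 6.3. The solutions $\pi^0$ and $\pi^1$

The staircase $\pi^0$ is rigid and has clearance $1/2$. Its extreme neighbors are its displacements, which take only the values $0$, $1/2$ and $1$. Recording $\Theta(C)$ solutions is therefore necessary and sufficient to remove a small fixed ball around it.

The solution $\pi^1$ has levels $0,1/2,1$ and jumps at $1/3$ and $2/3$. It is rigid, and the heavy triple $(1,1,1)$ shows that its clearance is zero. Removing any fixed ball around it requires at least $2^{C-o(C)}$ recorded solutions.

By Lemma 7, the same lower bound holds for the staircases of Fekete and Schepers (2001), with $x_k=k/(m+1)$, $v_k=k/m$ and $m\ge2$, which are rigid and have zero clearance. It also holds for their limit $f(x)=x$.

## 7. Conclusion

Near a maximal dual-feasible function, the extreme dual solutions of the CSP are absent, polynomial in number, or at least $2^{C-o(C)}$ in number. For cuts that are safe for all positive demands, a polynomial list of recorded solutions therefore achieves, at any fixed precision, all that a list of size $(2-\eta)^C$ can achieve. For a known extreme staircase, the clearance tells whether a cut of fixed depth is affordable.

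These results are asymptotic, and they concern the geometry of the dual space. We make no claim about running times, or about cuts tailored to one demand vector. We have also not determined the exact exponential rate at crowded functions that fail the hypothesis of Proposition 4.
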